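# The Exact Step-Size Range of the Two-Step Proximal Algorithm for Equilibrium Problems That Are Pseudomonotone with Respect to the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Lyashko and Semenov proved that their two-step proximal algorithm converges weakly for steps $\lambda<1/(4a+2b)$, where $a$, $b$ are the Lipschitz-type constants of the bifunction. We enlarge this range to $\lambda<\lambda_*$, where $\lambda_*=1/(4a+b)$ if $b\le 4a$ and $\lambda_*=1/(4\sqrt{ab})$ if $b\ge 4a$. We assume solvability, the usual convexity and semicontinuity conditions, and pseudomonotonicity with respect to the solution set. In this class the range is exact: for all $a,b>0$ and every $\lambda\ge\lambda_*$ there is a planar problem on which the algorithm cycles. If $b\ge 2a$, the constant $\lambda_*$ cannot be increased even for pseudomonotone bifunctions.

**Keywords** Equilibrium problem • Two-step proximal algorithm • Popov's method • Lipschitz-type condition • Exact step size • Weak convergence • Periodic orbit

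## 1 Introduction

In what follows $H$ is a real Hilbert space, $(\cdot,\cdot)$ and $\|\cdot\|$ are its inner product and norm, and $\rightharpoonup$ stands for weak convergence. For a real number $s$ we write $s^+=\max\{s,0\}$.

Given a nonempty closed convex set $C\subseteq H$ and a bifunction $F:C\times C\to\mathbb R$, we study the equilibrium problem

$$\text{find } x\in C \text{ such that}\quad F(x,y)\ge 0\quad\forall\,y\in C,\tag{1}$$

and write $EP(F,C)$ for its solution set. Variational inequalities, saddle point problems and Nash games can all be put in this form [3, 5].

Korpelevich's extragradient method [8] was carried over to (1) by Antipin [1] and by Quoc, Muu and Hien [14]. One iteration of it involves two functions $F(x,\cdot)$. Lyashko and Semenov [9] built on Popov's scheme [13] and obtained a two-step proximal algorithm that involves only one. Their algorithm has since been given Bregman [4], Hadamard space [17], and inertial and adaptive [15] versions.

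The admissible steps are best understood for variational inequalities with a monotone $L$-Lipschitz operator. There Popov's method converges for $\lambda<1/(2L)$, see [7]. The optimality of step bounds for this and related methods for variational inequalities is discussed in [11, 16]. For general bifunctions we know of no earlier determination of the admissible range.

The analysis in [9] rests on the following conditions:

- (A1) $F(x,x)=0$ for every $x\in C$;
- (A2) $F$ is pseudomonotone: $F(x,y)\ge0$ implies $F(y,x)\le 0$;
- (A3) each function $F(x,\cdot)$ is convex and lower semicontinuous;
- (A4) each function $F(\cdot,y)$ is weakly upper semicontinuous;
- (A5) Mastroeni's Lipschitz-type inequality [10] holds with constants $a,b>0$:
$$F(x,y)\le F(x,z)+F(z,y)+a\|x-z\|^2+b\|z-y\|^2\quad\forall\,x,y,z\in C;$$
- (A6) $F(x_n,y_n)\to0$ whenever $(x_n)$, $(y_n)$ are bounded sequences in $C$ and $\|x_n-y_n\|\to0$.

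By [9, Theorem 1], if (A1)–(A6) hold and $EP(F,C)\neq\emptyset$, the algorithm converges weakly to a solution for

$$0<\lambda<\frac1{4a+2b}.\tag{2}$$

That proof uses (A2) only through its consequence

- (A2′) $F(y,z)\le0$ for all $y\in C$ and $z\in EP(F,C)$,

known as pseudomonotonicity with respect to the solution set.

In this paper we find all steps that guarantee convergence on the class of solvable problems satisfying (A1), (A2′) and (A3)–(A5) with given $a$, $b$. They are precisely the steps $0<\lambda<\lambda_*$, where

$$\lambda_*=\begin{cases}\dfrac1{4a+b}, & b\le 4a,\\[3mm] \dfrac1{4\sqrt{ab}}, & b\ge 4a.\end{cases}\tag{3}$$

Sufficiency is Theorem 1. Necessity, including failure at $\lambda=\lambda_*$, is Theorem 2. The ratio of $\lambda_*$ to the bound in (2) always exceeds one. It equals $6/5$ for $b=a$ and $3/2$ for $b=4a$, and it tends to infinity with $b/a$.

Theorem 3 concerns the original conditions (A1)–(A6). Under them $\lambda_*$ is still the best constant when $b\ge2a$. For $b<2a$ we obtain only two-sided bounds in this smaller class. For example, if $a=b$, the best constant lies between $1/(5a)$ and $2/(9a)$.

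## 2 The Algorithm

For a convex lower semicontinuous function $g:C\to\mathbb R$ and $x\in H$, let $\operatorname{prox}_g x$ be the unique minimizer of $g+\frac12\|\cdot-x\|^2$ over $C$. For $z\in C$ we have (see [2])

$$z=\operatorname{prox}_g x\quad\Leftrightarrow\quad g(y)-g(z)\ge(x-z,y-z)\quad\forall\,y\in C.\tag{4}$$

We consider the method of [9] without any modification.

**Algorithm 1.** Choose $\lambda>0$ and $x_1,y_1\in C$. For $n\ge1$ compute

$$\begin{cases}x_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_n,\\ y_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_{n+1}.\end{cases}$$

By (4), for all $n\ge 2$ and $y\in C$,

$$\lambda F(y_n,y)-\lambda F(y_n,x_{n+1})\ge(x_n-x_{n+1},y-x_{n+1}),\tag{5}$$

$$\lambda F(y_{n-1},y)-\lambda F(y_{n-1},y_n)\ge(x_n-y_n,y-y_n).\tag{6}$$

*Remark 1.* Let $F(x,y)=(Ax,y-x)$ with an $L$-Lipschitz operator $A$. Then Algorithm 1 is Popov's method, and (A5) holds whenever $4ab=L^2$. The best such pair turns (2) into $\lambda<1/(2\sqrt2L)$. Formula (3) with $a=L/4$, $b=L$ gives the known bound $1/(2L)$. Our counterexamples are not of this form, and we make no claim of sharpness for variational inequalities.

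## 3 Convergence Results

We recall two standard facts.

**Lemma 1.** *If non-negative numbers $\Phi_n$, $\Delta_n$ satisfy $\Phi_{n+1}\le\Phi_n-\Delta_n$, then $(\Phi_n)$ converges and $\sum_n\Delta_n<\infty$.*

**Lemma 2 (Opial [12], see also [2]).** *Let $Z\subseteq H$ be nonempty. Suppose that $(\|x_n-z\|)$ converges for every $z\in Z$ and that every weak sequential cluster point of $(x_n)$ lies in $Z$. Then $(x_n)$ converges weakly to a point of $Z$.*

In this section (A1), (A2′) and (A3)–(A5) hold, $EP(F,C)\ne\emptyset$, and $(x_n)$, $(y_n)$ are produced by Algorithm 1 with $0<\lambda<\lambda_*$. Put

$$t=\min\{1,2\sqrt{a/b}\},\qquad a'=\frac{\lambda a}{t},\qquad b'=\lambda bt.$$

By (3) we have $4a'+b'=\lambda/\lambda_*<1$. Hence $b'<1$ and

$$\rho:=\frac{4a'}{1-b'}\in(0,1).$$

The first step shows that, along the iterates, convexity allows us to trade the constants $(a,b)$ for $(a/t,bt)$.

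**Lemma 3.** *For all $n\ge2$ and $y\in C$,*

$$\lambda F(y_n,y)\ge(x_n-y_n,y-y_n)-a'\|y_n-y_{n-1}\|^2-b'\|y-y_n\|^2.\tag{7}$$

*Proof.* Let $w=y_n+t(y-y_n)\in C$. We apply in turn (A1) with (A3), then (A5), then (6):

$$\begin{aligned}t\lambda F(y_n,y)&\ge\lambda F(y_n,w)\\&\ge\lambda F(y_{n-1},w)-\lambda F(y_{n-1},y_n)-\lambda a\|y_n-y_{n-1}\|^2-\lambda bt^2\|y-y_n\|^2\\&\ge t(x_n-y_n,y-y_n)-\lambda a\|y_n-y_{n-1}\|^2-\lambda bt^2\|y-y_n\|^2.\end{aligned}$$

Division by $t$ gives (7). □

The next lemma replaces [9, Lemma 3]. Its proof includes an estimate of $\|x_{n+1}-y_n\|$ by $\|y_n-y_{n-1}\|$. For variational inequalities such an estimate follows from nonexpansiveness of the projection, and arguments of this kind are familiar in that setting (cf. [6, 7]).

**Lemma 4.** *For $n\ge2$ and $z\in C$ set*

$$\Phi_n(z)=\|x_n-z\|^2+\rho\|x_n-y_{n-1}\|^2.$$

*Then*

$$\Phi_{n+1}(z)\le\Phi_n(z)-(1-\rho)\left(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\right)+2\lambda F(y_n,z).\tag{8}$$

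*Proof.* Add (5) with $y=z$ to (7) with $y=x_{n+1}$, and use the identities

$$2(x_n-x_{n+1},z-x_{n+1})=\|x_n-x_{n+1}\|^2+\|x_{n+1}-z\|^2-\|x_n-z\|^2,$$

$$2(x_n-y_n,x_{n+1}-y_n)=\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2-\|x_n-x_{n+1}\|^2.$$

The result is

$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&\|x_n-z\|^2-\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2+2\lambda F(y_n,z)\\&+2a'\|y_n-y_{n-1}\|^2+2b'\|x_{n+1}-y_n\|^2.\end{aligned}\tag{9}$$

This holds for every $z\in C$. The choice $z=y_n$ yields

$$(1-b')\|x_{n+1}-y_n\|^2\le a'\|y_n-y_{n-1}\|^2.$$

Therefore the second line of (9) is at most

$$\frac{2a'}{1-b'}\|y_n-y_{n-1}\|^2=\frac\rho2\|y_n-y_{n-1}\|^2\le\rho\|x_n-y_n\|^2+\rho\|x_n-y_{n-1}\|^2.$$

Inserting this bound in (9) and adding $\rho\|x_{n+1}-y_n\|^2$ to both sides gives (8). □

We now deduce convergence. If $z\in EP(F,C)$, the last term of (8) is non-positive by (A2′). Lemma 1 shows that $(\Phi_n(z))$ converges and that

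$$\sum_n\left(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\right)<\infty.\tag{10}$$

Consequently $(\|x_n-z\|)$ converges for every solution $z$, both sequences are bounded, and $\|x_{n+1}-x_n\|\to0$.

It follows that $\Phi_{n+1}(y)-\Phi_n(y)\to0$ for every $y\in C$. Using (8) with $z=y$, we find

$$\liminf_{n\to\infty}F(y_n,y)\ge0\quad\forall\,y\in C.\tag{11}$$

Suppose that $x_{n_k}\rightharpoonup\bar z$. Then $\bar z\in C$ and $y_{n_k}\rightharpoonup\bar z$. By (A4) and (11),

$$F(\bar z,y)\ge\limsup_{k\to\infty}F(y_{n_k},y)\ge0\quad\forall\,y\in C.$$

So $\bar z\in EP(F,C)$, and Lemma 2 applies with $Z=EP(F,C)$. This proves our first theorem.

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $F$ satisfy (A1), (A2′) and (A3)–(A5), and let $EP(F,C)\neq\emptyset$. If $0<\lambda<\lambda_*$, with $\lambda_*$ given by (3), then for all $x_1,y_1\in C$ the sequences $(x_n)$, $(y_n)$ of Algorithm 1 converge weakly to the same point of $EP(F,C)$, and $\sum_n\|x_n-y_n\|^2<\infty$.*

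*Remark 2.* If $F$ is monotone, that is, $F(x,y)+F(y,x)\le0$, then (A4) can be omitted. In this case (11) and (A3) give $F(w,\bar z)\le0$ for all $w\in C$. Take $w=\bar z+s(y-\bar z)$ with $y\in C$ and $0<s\le1$. By (A5) and convexity,

$$0\le F(\bar z,w)+F(w,\bar z)+(a+b)\|w-\bar z\|^2\le sF(\bar z,y)+(a+b)s^2\|y-\bar z\|^2.$$

Dividing by $s$ and letting $s\to0$, we get $F(\bar z,y)\ge0$.

## 4 Sharpness Results

Plane rotations are the customary test problems for methods of this type (see, for instance, [16]). We start from the bifunction of a slow rotation and modify it so that $(y_n)$ runs through the vertices of a regular polygon and $(x_n)$ through the midpoints of its sides. The step is normalized to $\lambda=1$ until the end of the section.

Let $H=\mathbb R^2$, and let $J$ be the counterclockwise rotation through $\pi/2$. For an integer $N\ge12$ put

$$\varepsilon=\sin\frac\pi N,\qquad h=\cos\frac\pi N,\qquad c=\cos\frac{2\pi}N=1-2\varepsilon^2,\qquad R=\frac1\varepsilon.$$

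Note that $2\varepsilon h\le\frac12$, $c>\frac12$ and $1+c=2h^2$. For $n\in\mathbb Z$ let

$$v_n=R\left(\cos\frac{2\pi n}N,\ \sin\frac{2\pi n}N\right),\qquad u_n=\frac{v_{n-1}+v_n}2,\qquad q_n=\frac{v_{n+1}-v_n}2.$$

Let $C$ be the convex hull of the points $v_n$. Its sides have length $2$, the vectors $q_n$ are unit vectors, and $Jq_n$ is the inner normal to the side $[v_n,v_{n+1}]$. Thus

$$q_{n-1}=cq_n-2\varepsilon hJq_n,\qquad (Jq_n,y-v_n)=(Jq_n,y-v_{n+1})\ge0\quad\forall\,y\in C,\tag{12}$$

and $\|q_n-q_{n-1}\|=2\varepsilon$.

The operators $T=\varepsilon hJ-\varepsilon^2I$ and $W=\varepsilon hJ+\varepsilon^2I$ have norm $\varepsilon$ and satisfy $Tv_n=q_n$, $Wv_n=q_{n-1}$. On $C\times C$ define

$$\tau(x,y)=(Tx,y-x),\qquad\sigma(x,y)=(Wx,y-x),$$

$$G_0(x,y)=-\tau(x,y)-\sigma(x,y)=-2\varepsilon h(Jx,y).$$

Since $\varepsilon\|x\|\le1$ on $C$,

$$|\tau(x,y)|,\ |\sigma(x,y)|\le\|x-y\|,\qquad\tau(x,y)-\sigma(x,y)=2\varepsilon^2(x,x-y)\le2\varepsilon\|x-y\|.\tag{13}$$

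We shall also use the values

$$\tau(v_n,u_{n+1})=1,\quad\sigma(v_n,u_{n+1})=c,\quad\tau(v_n,v_{n+1})=2,\quad\sigma(v_n,v_{n+1})=2c,\tag{14}$$

$$\tau(x,\eta Jx)=(\eta\varepsilon h+\varepsilon^2)\|x\|^2,\qquad\sigma(x,\eta Jx)=(\eta\varepsilon h-\varepsilon^2)\|x\|^2.\tag{15}$$

Call a bifunction $F$ on $C$ *$(\alpha,\beta)$-cycling* if it has the following properties:

- (B1) $F$ is Lipschitz on $C\times C$ and satisfies (A1), (A3), and (A5) with the constants $\alpha$, $\beta$;
- (B2) $F(0,x)\ge0\ge F(x,0)$ for all $x\in C$, and for each $x\ne0$ we have $F(x,\eta Jx)<0$ for all sufficiently small $\eta>0$;
- (B3) for all $n$ and all $y\in C$,
$$F(v_n,y)-F(v_n,u_{n+1})\ge-(q_{n-1}+q_n,\,y-u_{n+1}),$$
$$F(v_n,y)-F(v_n,v_{n+1})\ge-(q_n,\,y-v_{n+1}).$$

Property (B1) implies (A4) and (A6). Property (B2) implies $EP(F,C)=\{0\}$ and (A2′). Since $u_n-u_{n+1}=-(q_{n-1}+q_n)$ and $u_{n+1}-v_{n+1}=-q_n$, property (B3) and (4) show that Algorithm 1 with $\lambda=1$, $x_1=u_1$, $y_1=v_1$ produces

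$$x_n=u_n,\qquad y_n=v_n\qquad\forall\,n\ge1.\tag{16}$$

The first lemma reduces the construction of a cycling bifunction essentially to one inequality.

**Lemma 5.** *Let $c\le K\le 2c$ and $\ell_n(y)=-\tau(v_n,y)-K$. Let $G\ge G_0$ satisfy (B1), (B2) and*

$$G(v_n,u_{n+1})=-1-c,\qquad G(v_n,v_{n+1})\le-2-K\qquad\forall\,n.\tag{17}$$

*Suppose that there is $\kappa\in(0,1]$ such that, for all $n$ and all $y,z\in C$,*

$$-(q_n,y-z)-G(z,y)-\beta\|y-z\|^2\le\kappa\big(G(v_n,z)-\ell_n(z)\big)+\alpha\|z-v_n\|^2.\tag{18}$$

*Then there is an $(\alpha,\beta)$-cycling bifunction $F$ with*

$$G\le F\le\max\{G,\,-\tau-K\}.\tag{19}$$

*Proof.* Let $M$ be a common Lipschitz constant on $C$ of all the functions $\tau(\cdot,z)$ and $G(\cdot,z)+\frac\alpha\kappa\|\cdot-z\|^2$, $z\in C$. Define

$$L_n(x,y)=\ell_n(y)-M\|x-v_n\|,\qquad F=\max\{G,L_1,\dots,L_N\}.$$

We have $L_n(x,y)\le-\tau(x,y)-K$, with equality for $x=v_n$. This gives (19) and

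$$F(v_n,\cdot)=\max\{G(v_n,\cdot),\ell_n\}.$$

The bifunction $F$ is Lipschitz and convex in its second argument. Conditions (A1) and (B2) follow from (19), because $K>0$, $\tau(x,x)=0$, and $\tau(x,\eta Jx)\ge0$ for $\eta\ge0$.

To check (A5), put $E=\alpha\|x-z\|^2+\beta\|z-y\|^2$. First,

$$G(x,y)\le G(x,z)+G(z,y)+E\le F(x,z)+F(z,y)+E.$$

Next, by the choice of $M$, the right side of (18) is at most $\kappa(G(x,z)-L_n(x,z))+\alpha\|x-z\|^2$. Hence

$$\begin{aligned}L_n(x,y)&=L_n(x,z)-(q_n,y-z)\\&\le(1-\kappa)L_n(x,z)+\kappa G(x,z)+G(z,y)+E\le F(x,z)+F(z,y)+E.\end{aligned}$$

Taking the maximum proves (A5).

Finally, $\ell_n(u_{n+1})=-1-K\le-1-c$ and $\ell_n(v_{n+1})=-2-K$. By (14) and (17), the affine minorants $G_0(v_n,\cdot)$ and $\ell_n$ of $F(v_n,\cdot)$ touch it at $u_{n+1}$ and $v_{n+1}$, respectively. Their gradients are $-(q_{n-1}+q_n)$ and $-q_n$, which proves (B3). □

We apply Lemma 5 first to the second branch of (3).

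**Lemma 6.** *Let $16\alpha\beta=1$ and $\beta\ge\frac12$. For every $N\ge12$ there is a pseudomonotone $(\alpha,\beta)$-cycling bifunction.*

*Proof.* Take $G=G_0$, $K=2c$ and $\kappa=4\alpha/c$. Then $\kappa\le1$, since $4\alpha\le\frac12<c$. We have

$$G_0(x,y)-G_0(x,z)-G_0(z,y)=-2\varepsilon h\,(J(x-z),y-z),\tag{20}$$

and $2\varepsilon h\le\frac12=2\sqrt{\alpha\beta}$. So (B1) holds. Conditions (B2) and (17) follow from the definition of $G_0$ and (14).

To prove (18), write $z=v_{n+1}+e$. Then

$$-G_0(z,y)=(q_n+q_{n+1}+2\varepsilon hJe,\ y-z).$$

Maximizing over $y\in\mathbb R^2$ and using (12), we bound the left side of (18) by

$$\frac{\|q_{n+1}+2\varepsilon hJe\|^2}{4\beta}=4\alpha\left(1-4\varepsilon h(Jq_{n+1},e)+4\varepsilon^2h^2\|e\|^2\right)\le4\alpha+\alpha\|e\|^2.$$

Again by (12),

$$G_0(v_n,z)-\ell_n(z)=-(q_{n-1},e)\ge-c(q_n,e).$$

So the right side of (18) is at least

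$$-4\alpha(q_n,e)+\alpha\|2q_n+e\|^2=4\alpha+\alpha\|e\|^2.$$

Thus Lemma 5 provides a cycling bifunction $F$.

It remains to check (A2). If $G_0(x,y)\le0$, then (13) gives

$$2\tau(x,y)\ge\tau(x,y)-\sigma(x,y)=2\varepsilon^2(x,x-y)\ge-\tfrac12\varepsilon^2\|y\|^2\ge-\tfrac12,$$

so $-\tau(x,y)-K<0$. By (19), $G_0(x,y)\le0$ implies $F(x,y)\le0$, and $G_0(x,y)<0$ implies $F(x,y)<0$. Now let $F(x,y)\ge0$. Then $G_0(y,x)=-G_0(x,y)\le0$, and therefore $F(y,x)\le0$. □

For small $\beta$ we add to $G_0$ a term that distinguishes the vertices from the rest of the polygon.

**Lemma 7.** *Let $4\alpha+\beta=1$ and $0<\beta\le\frac13$. If $N$ is so large that $\varepsilon\le\beta/32$, then there is an $(\alpha,\beta)$-cycling bifunction.*

*Proof.* Put $m=1-2\beta$ and $K=2c-m$. Then $\beta\le m\le c$, $m+\beta=4\alpha$ and $c\le K\le2c$. Define

$$\psi(x)=1-\frac{R^2-\|x\|^2}{\beta},\qquad\varphi=\psi^+,\qquad\Lambda(s)=\begin{cases}0,&s\le0,\\ s-s^2/4,&0\le s\le2,\\1,&s\ge2.\end{cases}$$

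On $C$ we have $0\le\varphi\le1$. Moreover $\varphi(v_n)=1$, $\varphi(u_n)=0$, and $\varphi$ vanishes near the origin. The function $\Lambda$ is nondecreasing, subadditive and $1$-Lipschitz. The function $\Lambda(s)+s^2/4$ is convex and is not smaller than $s$. Set

$$\begin{aligned}S(x,y)&=\max\{\sigma(x,y),\ \varphi(y)+\Lambda(\sigma(x,y))\}-\varphi(x),\\P(x,y)&=\varphi(x)\big(\tau(x,y)-1\big)+\big(1-\varphi(x)\big)\sigma(x,y),\\G&=G_0+m\max\{0,S,P\}.\end{aligned}$$

Clearly $G\ge G_0$. We verify the other hypotheses of Lemma 5 with $\kappa=1$.

*Step 1: property (B1).* The bifunction $G$ is Lipschitz. It vanishes on the diagonal, because $S(x,x)=0\ge P(x,x)$. The functions $G_0(x,\cdot)$ and $P(x,\cdot)$ are affine. Since $\max\{s,\Lambda(s)\}=s^+$, we have

$$S(x,y)+\varphi(x)=\max\{\sigma(x,y)^+,\ \psi(y)+\Lambda(\sigma(x,y))\}.$$

The last entry is the sum of $\psi(y)-\sigma(x,y)^2/4$ and $\Lambda(\sigma(x,y))+\sigma(x,y)^2/4$. Both are convex in $y$, the first because $\|Wx\|^2/4\le1/\beta$. Hence (A3) holds.

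For $x,y,z\in C$ let $s=\sigma(x,z)$, $s'=\sigma(z,y)$ and $\delta=\varepsilon\|x-z\|\|z-y\|$. Then

$$\sigma(x,y)=s+s'+(W(x-z),y-z)\le s+s'+\delta.$$

The properties of $\Lambda$ and (13) give

$$\begin{aligned}S(x,y)&\le\max\{s+s',\ \varphi(y)+\Lambda(s)+\Lambda(s')\}-\varphi(x)+\delta\\&\le\Lambda(s)+\tfrac14s^2+\max\{s',\ \varphi(y)+\Lambda(s')\}-\varphi(x)+\delta\\&=\big[\varphi(z)+\Lambda(s)-\varphi(x)\big]+S(z,y)+\tfrac14s^2+\delta\\&\le S(x,z)+S(z,y)+\tfrac14\|x-z\|^2+\delta.\end{aligned}$$

The resulting inequality remains true with $S^+$ in place of $S$.

If $P(x,y)>0$, then $\varphi(x)<\|x-y\|$ by (13), and so

$$P(x,y)=\sigma(x,y)-\varphi(x)+\varphi(x)\big(\tau(x,y)-\sigma(x,y)\big)\le S(x,y)+2\varepsilon\|x-y\|^2.$$

Thus in all cases

$$0\le G(x,y)-G_0(x,y)-mS(x,y)^+\le2\varepsilon\|x-y\|^2.$$

Together with (20), these estimates yield

$$\begin{aligned}G(x,y)-G(x,z)-G(z,y)&\le\tfrac m4\|x-z\|^2+3\delta+2\varepsilon\|x-y\|^2\\&\le\tfrac m4\|x-z\|^2+6\varepsilon\left(\|x-z\|^2+\|z-y\|^2\right).\end{aligned}$$

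Since $6\varepsilon\le\beta/4$ and $(m+\beta)/4=\alpha$, condition (A5) follows.

*Step 2: conditions (B2) and (17).* We have $G(0,x)\ge G_0(0,x)=0$. Let $y=\eta Jx$ with small $\eta\ge0$, and put $w=\eta\varepsilon h\|x\|^2$. Then $\varphi(y)=0$, and (15) gives

$$\sigma(x,y)\le0,\qquad\tau(x,y)\le1+w,\qquad G_0(x,y)=-2w.$$

Hence $S(x,y)\le0$, $P(x,y)\le w$ and $G(x,y)\le-w$. This proves (B2).

By (14), at the pair $(v_n,u_{n+1})$ we have $S\le0=P$, and at the pair $(v_n,v_{n+1})$ we have $S\le1=P$. This proves (17).

*Step 3: reduction of (18).* Write

$$z=v_{n+1}+e,\qquad r=\|e\|,\qquad\xi=(q_n,e),\qquad\zeta=1-\varphi(z).$$

From $G\ge G_0+mP$ and $W-T=2\varepsilon^2I$ we obtain

$$-(q_n,y-z)-G(z,y)\le(p,y-z)+m(1-\zeta),$$

where

$$p=-q_n+Wz+2\beta Tz-2m\zeta\varepsilon^2z=2\beta q_{n+1}+(W+2\beta T)e-2m\zeta\varepsilon^2z.$$

Here $\|p\|\le2\beta+2\varepsilon(r+\zeta)$. So the left side of (18) is at most

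$$\frac{\|p\|^2}{4\beta}+m(1-\zeta)\le4\alpha-m\zeta+2\varepsilon(r+\zeta)+\frac{\varepsilon^2}\beta(r+\zeta)^2.\tag{21}$$

On the other hand, $P(v_n,z)=1+\xi$ and $\sigma(v_n,z)\le2c+\xi+2\varepsilon r$. Therefore

$$G(v_n,z)-\ell_n(z)\ge m(1+\xi)^+-m-\xi-2\varepsilon r.$$

Also $\alpha\|z-v_n\|^2=4\alpha+(1-\beta)\xi+\alpha r^2$. Considering the cases $\xi\ge-1$ and $\xi<-1$, and using $|\xi|\le r$, we see that

$$m(1+\xi)^+-m-\beta\xi\ge-(m-\beta)\min\{1,r\}.$$

So the right side of (18) is at least

$$4\alpha-(m-\beta)\min\{1,r\}+\alpha r^2-2\varepsilon r.\tag{22}$$

By (21) and (22), it suffices to show that

$$4\varepsilon r+2\varepsilon\zeta+\frac{\varepsilon^2}\beta(r+\zeta)^2\le D:=m\zeta-(m-\beta)\min\{1,r\}+\alpha r^2.\tag{23}$$

*Step 4: proof of (23).* Distinct vertices are at distance at least $2$. Hence for every $j$

$$(v_{n+1},v_{n+1}-v_j)=\tfrac12\|v_{n+1}-v_j\|^2\ge\|v_{n+1}-v_j\|.$$

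By convexity, $-(v_{n+1},e)\ge r$, and so $R^2-\|z\|^2\ge r(2-r)$.

If $r\le2-\beta$, it follows that

$$\zeta=\min\left\{1,\frac{R^2-\|z\|^2}\beta\right\}\ge\min\{1,r\},\qquad\text{and hence}\quad D\ge\beta\zeta+\alpha r^2.$$

If $r>2-\beta$, then $r>1$ and $r^2\ge4(1-\beta)$. In this case

$$m-\beta\le m(1-\beta)\le\frac{mr^2}4,\qquad\text{and hence}\quad D\ge m\zeta+\frac{\beta r^2}4.$$

Put $\Omega=\zeta+r^2$. In both cases $D\ge\beta\Omega/4$ and $r\le\Omega$. Also $(r+\zeta)^2\le2\Omega$, because $0\le\zeta\le1$. So the left side of (23) is at most

$$\left(6\varepsilon+\frac{2\varepsilon^2}\beta\right)\Omega\le\frac\beta4\,\Omega\le D.$$

This proves (18), and Lemma 5 applies. □

Lemma 7 does not provide (A2). The following construction does, at the price of an arbitrarily small increase in the constants.

**Lemma 8.** *Suppose that positive numbers $\alpha$, $\beta$ satisfy either*

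$$\text{(a)}\ \ 4\alpha+\beta=1,\ \ \tfrac13\le\beta\le\tfrac12,\qquad\text{or}\qquad\text{(b)}\ \ \frac1\alpha+\frac1\beta=9.$$

*Then for every $N\ge12$ there is a pseudomonotone $(\alpha+\varepsilon,\beta+\varepsilon)$-cycling bifunction.*

*Proof.* Consider the concave function $\chi(s)=\min\{s,\ (2s+1)/3,\ 5/3\}$. We claim that

$$\chi(s)+\chi(t)-\chi(s+t)\le\alpha s^2+\beta t^2\quad\forall\,s,t\in\mathbb R.\tag{24}$$

If $\chi(s+t)=s+t$, the left side is non-positive. If $\chi(s+t)=(2(s+t)+1)/3$, it is at most

$$\tfrac13\big(\min\{1,|s|\}+\min\{1,|t|\}-1\big)\le\tfrac13|s||t|.$$

This suffices, because $36\alpha\beta\ge1$ under both (a) and (b).

Now let $\chi(s+t)=5/3$. Under (a) we have $0<4\alpha\le\frac23\le2\beta\le1$. Thus $4\alpha$ and $2\beta$ are supergradients of $\chi$ at $2$ and $1$, respectively, and

$$\chi(s)\le\tfrac53+4\alpha(s-2)\le\tfrac53-4\alpha+\alpha s^2,\qquad\chi(t)\le1+2\beta(t-1)\le1-\beta+\beta t^2.$$

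Under (b) we use instead

$$\chi(s)\le\frac{2s+1}3\le\frac13+\frac1{9\alpha}+\alpha s^2,\qquad\chi(t)\le\frac13+\frac1{9\beta}+\beta t^2.$$

In either case, addition gives (24).

Define

$$\omega(x,y)=\frac\varepsilon h(Jx,y)=-\frac{G_0(x,y)}{1+c},\qquad f(s)=-h^2\big(s+\chi(s)\big),\qquad F(x,y)=f(\omega(x,y)).$$

The function $f$ is convex, strictly decreasing and $2h^2$-Lipschitz, and $f(0)=0$. Since $\omega$ is bilinear and antisymmetric, $F$ is Lipschitz on $C\times C$ and satisfies (A1)–(A3) and (B2). Further,

$$\omega(x,y)=\omega(x,z)+\omega(z,y)+\frac\varepsilon h(J(x-z),y-z),\qquad h|\omega(x,y)|\le\|x-y\|.$$

By (24),

$$F(x,y)-F(x,z)-F(z,y)\le\alpha\|x-z\|^2+\beta\|z-y\|^2+2\varepsilon\|x-z\|\|z-y\|.$$

So (A5) holds with the constants $\alpha+\varepsilon$, $\beta+\varepsilon$.

We have $F\ge G_0$, with equality where $\omega\le1$. Since $\omega(v_n,u_{n+1})=1$, the first inequality in (B3) holds. Next, $\omega(v_n,v_{n+1})=2$ and $-1\in\partial f(2)=[-\frac53h^2,-h^2]$. Using (12), we get

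$$F(v_n,y)-F(v_n,v_{n+1})\ge2-\omega(v_n,y)=-\Big(q_n-\frac\varepsilon hJq_n,\ y-v_{n+1}\Big)\ge-(q_n,y-v_{n+1}).$$

This is the second inequality in (B3). □

We return to arbitrary $a,b>0$ and a step $\lambda\ge\lambda_*$. Put $\alpha=\lambda_*a$ and $\beta=\lambda_*b$. We claim that an $(\alpha,\beta)$-cycling bifunction $F_0$ exists for all large $N$.

If $b\ge4a$, then $16\alpha\beta=1$ and $\beta\ge\frac12$, so Lemma 6 applies. If $b<4a$, then $4\alpha+\beta=1$ and $\beta<\frac12$. For $\beta\le\frac13$ we use Lemma 7. For $\frac13<\beta<\frac12$ the pair $(\alpha,\beta)$ is a convex combination of $(\frac16,\frac13)$ and $(\frac18,\frac12)$. We take the same combination of the bifunctions given by Lemmas 7 and 6 on a common polygon. Properties (B1)–(B3) are preserved, and the constants in (A5) combine linearly. This proves the claim.

The bifunction $F=F_0/\lambda$ satisfies (A5) with the constants $\alpha/\lambda\le a$ and $\beta/\lambda\le b$, hence also with $a$, $b$. Since $\lambda F=F_0$, Algorithm 1 with step $\lambda$ has the orbit (16). We have established the following theorem.

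**Theorem 2.** *Let $a,b>0$ and $\lambda\ge\lambda_*$. There are a convex polygon $C\subset\mathbb R^2$, a Lipschitz bifunction $F$ on $C$ and points $x_1,y_1\in C$ such that:*

1. *$F$ satisfies (A1), (A2′) and (A3)–(A6) with the constants $a$, $b$, and $EP(F,C)=\{0\}$;*
2. *the sequences $(x_n)$, $(y_n)$ of Algorithm 1 are periodic and nonconstant, and $\|x_n-y_n\|=1$ for all $n$.*

*Consequently, a step $\lambda>0$ guarantees convergence for all problems and initial points covered by Theorem 1 with the constants $a$, $b$ if and only if $\lambda<\lambda_*$.*

For $b\ge4a$ the example just obtained is pseudomonotone, by Lemma 6. For $b<4a$ put

$$\lambda_0=\lambda_*\ \ \text{if } 2a\le b<4a,\qquad\lambda_0=\frac{a+b}{9ab}\ \ \text{if } b<2a.$$

The pair $(\alpha,\beta)=(\lambda_0a,\lambda_0b)$ satisfies condition (a) or (b) of Lemma 8, respectively. Given $\lambda>\lambda_0$, choose $N$ so that $\varepsilon\le(\lambda-\lambda_0)\min\{a,b\}$, and divide the bifunction of Lemma 8 by $\lambda$. The result satisfies (A5) with the constants $a$, $b$ and has the orbit (16). This gives the corresponding statement under the hypotheses of [9].

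**Theorem 3.** *Let $a,b>0$. In each of the following cases there is an example with properties 1 and 2 of Theorem 2 in which $F$ is also pseudomonotone, so that all of (A1)–(A6) hold:*

- *$b\ge4a$ and $\lambda\ge\lambda_*$;*
- *$2a\le b<4a$ and $\lambda>\lambda_*$;*
- *$b<2a$ and $\lambda>(a+b)/(9ab)$.*

*In particular, for $b\ge2a$ the constant $\lambda_*$ cannot be increased under (A1)–(A6).*

## 5 Conclusion and Future Work

For solvable equilibrium problems satisfying (A1), (A2′) and (A3)–(A5), the steps that guarantee convergence of the two-step proximal algorithm form exactly the interval $(0,\lambda_*)$. For all $a,b>0$ this interval is strictly larger than the one in [9]. For every step $\lambda\ge\lambda_*$ the algorithm can cycle, already in the plane and with a Lipschitz bifunction.

Under full pseudomonotonicity two questions remain open. The first is the best constant for $b<2a$, which by Theorems 1 and 3 lies between $1/(4a+b)$ and $(a+b)/(9ab)$. The second is whether the single step $\lambda=\lambda_*$ is admissible when $2a\le b<4a$.

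Our examples also leave open the exact range for monotone bifunctions.

## References

1. Antipin, A.S.: Equilibrium programming: proximal methods. Comput. Math. Math. Phys. **37**, 1285–1296 (1997)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
4. Chabak, L., Semenov, V., Vedel, Y.: A new non-Euclidean proximal method for equilibrium problems. In: Recent Developments in Data Science and Intelligent Analysis of Information. Advances in Intelligent Systems and Computing, vol. 836, pp. 50–58. Springer, Cham (2019)
5. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
6. Gidel, G., Berard, H., Vignoud, G., Vincent, P., Lacoste-Julien, S.: A variational inequality perspective on generative adversarial networks. In: International Conference on Learning Representations (2019)
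7. Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: On the convergence of single-call stochastic extra-gradient methods. In: Advances in Neural Information Processing Systems, vol. 32 (2019)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody **12**, 747–756 (1976) (In Russian)
9. Lyashko, S.I., Semenov, V.V.: A new two-step proximal algorithm of solving the problem of equilibrium programming. In: Goldengorin, B. (ed.) Optimization and Its Applications in Control and Data Sciences. Springer Optimization and Its Applications, vol. 115, pp. 315–325. Springer, Cham (2016)
10. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Daniele, P., et al. (eds.) Equilibrium Problems and Variational Models, pp. 289–298. Kluwer Academic, Dordrecht (2003)
11. Nguyen, N.H., Trinh, T.Q., Vuong, P.T.: Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities. Preprint (2026)
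12. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
13. Popov, L.D.: A modification of the Arrow-Hurwicz method for search of saddle points. Math. Notes Acad. Sci. USSR **28**, 845–848 (1980)
14. Quoc, T.D., Muu, L.D., Hien, N.V.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
15. Rehman, H., Kumam, P., Cho, Y.J., Suleiman, Y.I., Kumam, W.: Modified Popov's explicit iterative algorithms for solving pseudomonotone equilibrium problems. Optim. Methods Softw. **36**, 82–113 (2021)
16. Shehu, Y.: A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355 (2026)
17. Vedel, Ya.I., Sandrakov, G.V., Semenov, V.V., Chabak, L.M.: Convergence of a two-stage proximal algorithm for the equilibrium problem in Hadamard spaces. Cybern. Syst. Anal. **56**, 784–792 (2020)
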